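# LOCAL INFERENCE FOR A PROBABILITY DENSITY BY PENALIZED-LIKELIHOOD RATIOS

Claude

*Autonomous unpublished manuscript*

A finite-sample Wilks theorem is proved for the penalized likelihood of de Montricher, Tapia and Thompson and for its simple-function discretization. The density lies in a given Sobolev ball on an interval and need not be bounded away from zero. The sample must be large and the mesh fine, but no relation between them is required. With high probability, some near-maximizer of the criterion equals the true density near a prescribed finite set, and every near-maximizer agrees there with a density at Hellinger distance $O(N^{-1/2})$ from the truth. Hence the ratio test of any local hypothesis has a critical value independent of sample size and mesh. At each alternative in the ball of half the radius, it needs only a constant multiple of the separation that every test needs. For the continuous criterion with fixed penalty weight we find the null limit law at a point where the density is positive, and the exact asymptotic integrated mean square error. We also show that locality cannot be dropped: at every density the ratio diverges along some sequence of true linear hypotheses.

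*Key words and phrases.* Nonparametric density estimation, penalized likelihood, likelihood ratio test, local modulus of continuity.

**1. Introduction.** Let $X_1,\dots,X_N$ be independent observations from a density $f$ on $(0,1)$. We ask what a penalized likelihood tells us about $f$ near a given point, when nothing is assumed about how small $f$ may be.

Roughness penalties for densities are due to Good and Gaskins [6]. De Montricher, Tapia and Thompson [3] studied the maximization, over densities $g$ in the Sobolev space $H_0^k(0,1)$, of

$$L(g)=\sum_{i=1}^N\log g(X_i)-\alpha\int (g^{(k)})^2. \tag{1.1}$$

Scott, Tapia and Thompson [13] discretized this criterion. For $k=1$ they proved consistency when the number of mesh intervals grows like $N^q$, $0<q<1/4$, and they suggested that the upper restriction is unnecessary. They held $\alpha$ fixed as $N$ grew, and simulations with $k=2$ gave an integrated mean square error of about the order $N^{-.773}$. Later convergence theory has mainly concerned penalties on $g^{1/2}$ or $\log g$; see [5], [8], [15]. Global rates for a penalty on $g$ itself, with $f$ bounded away from zero, are given in [16, Chapter 10].

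A likelihood is used for inference as well as for estimation. Good and Gaskins [7] judged a bump by removing it from the estimate and recording the fall in their criterion. In a regular parametric model, two facts justify such reasoning. The region where the log likelihood is within a constant of its maximum usually contains the truth, and it lies in a Hellinger ball of radius $O(N^{-1/2})$. For (1.1) the first fact is false, and it is not restored by considering one linear functional at a time (Theorem 5.2). Positivity constraints are known to upset the usual critical values even in Gaussian linear models [1].

Our main result, Theorem 3.1, is that both facts hold *locally*, uniformly over a Sobolev ball and over all fine meshes. It covers zeros of every order, and regions where $f$ is so small that no normal approximation applies. Section 4 deduces that the ratio test of an arbitrary local hypothesis is optimal, up to a constant in the separation, at each individual density in the ball of half the radius. Corresponding statements follow for estimates and intervals. Section 5 treats the continuous criterion with fixed $\alpha$.

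The closest earlier result is that of Shang and Cheng [14], who found a scaled chi-square limit for a local penalized-likelihood ratio in spline regression. Their theory is asymptotic and assumes Fisher information bounded above and below. Here the information is $1/f$. Pointwise rates which improve where $f$ is small were obtained by Patschkowski and Rohde [11] for smoothness up to two, and by Ray and Schmidt-Hieber [12] in a white noise model under a flatness condition. Their specially constructed estimators adapt to unknown smoothness at a logarithmic cost. We take the ball as given, but need neither flatness nor logarithms. Our standard of optimality is the local form, used by Cai, Low and Xia [2], of the modulus of Donoho and Liu [4]. That a fixed penalty weight suits linear functionals is familiar in regression [9].

The following result from [3], quoted as Theorem 1.1 in [13], supplies existence and uniqueness throughout.

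**THEOREM 1.1.** *Let $H$ be a reproducing kernel Hilbert space on an interval, on which integration is continuous. If $H$ contains a density positive at all the $X_i$, then for each $\alpha>0$ exactly one density in $H$ maximizes $\sum\log g(X_i)-\alpha\|g\|_H^2$.*

**2. The continuous and discrete criteria.** Fix $k\ge1$. The mesh width $h$ is zero or the reciprocal of an integer.

If $h=0$, let $H=H_0^k(0,1)$, let $D$ be differentiation, and put $[y]=y$. If $h>0$, let $H$ consist of the functions constant on the *bins* $[ih,(i+1)h)$, let $Dv(y)=\{v(y+h)-v(y)\}/h$, and let $[y]$ be the left end of the bin containing $y$. Members of $H$ vanish outside $[0,1)$. A *mesh interval* is an interval $[a,a')\subset[0,1)$ with $a=[a]$ and $a'=[a']$. Write

$$J(v)=\int_{\mathbb R}(D^kv)^2,\qquad J_I(v)=\int_{I^\circ}(D^kv)^2,\qquad I^\circ=\{y:\ y\in I,\ y+kh\in I\}.$$

For nonnegative $u\in H$ put

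$$L(u)=\sum\log u(X_i)-\alpha J(u)-N\Big(\int u-1\Big).$$

The last term vanishes on the set $\mathcal D$ of densities in $H$. Since $\log(1+\delta)\le\delta$,

$$L\big(u/(1+\delta)\big)\ge L(u)-6|\delta|\,\alpha J(u)\qquad\text{if }\int u=1+\delta,\ |\delta|\le\tfrac12. \tag{2.1}$$

Let $\hat f$ maximize $L$ over $\mathcal D$. For $k=1$ and $h>0$ this is the estimator (2.6) of [13]. The *likelihood regions* and the Sobolev balls are

$$\mathcal L(t)=\{g\in\mathcal D: L(g)\ge L(\hat f)-t\},\qquad \mathcal F(R)=\{g\in\mathcal D:J(g)\le R^2\}.$$

We assume $f\in\mathcal D$ and write $P(B)=\int_Bf$. When $h>0$ only the bin counts matter, so $f$ then stands for the bin average of the sampling density.

With $0/0=0$, define

$$A_I(v)=N\int_I\frac{v^2}{f+|v|},\qquad Q_I(v)=A_I(v)+\alpha J_I(v).$$

The subscript is omitted for the whole line. Put

$$\mathcal N(t)=\{g\in\mathcal D: Q(g-f)\le t\}.$$

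If $f+v\ge0$, then

$$\frac14\,\frac{v^2}{f+|v|}\le\big(\sqrt{f+v}-\sqrt f\big)^2\le\frac{2v^2}{f+|v|}. \tag{2.2}$$

Thus $\mathcal N(t)$ lies in a Hellinger ball of radius $(2t/N)^{1/2}$ about $f$.

The integrand of $A_I$ is convex in $v$ and increases with $|v|$. For $a\ge1$ we have $aA_I(v)\le A_I(av)\le a^2A_I(v)$, and so $A_I(v+w)\le2A_I(v)+2A_I(w)$. The same inequalities hold for $Q_I$. The Cauchy–Schwarz inequality gives $(\int_B|v|)^2\le N^{-1}A_B(v)\int_B(f+|v|)$, whence

$$\int_B|v|\le\{A_B(v)P(B)/N\}^{1/2}+A_B(v)/N. \tag{2.3}$$

The letters $C,c$ denote positive constants depending only on $k$. We fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. The next lemma lets us treat all meshes together.

**LEMMA 2.1.** (i) *Let $I$ be a mesh interval of length at least $kh$. Every $v\in H$ can be written on $I$ as $\tilde v([y])$ with $\int_I(\tilde v^{(k)})^2\le CJ_I(v)$. Conversely, $J_I(w([\cdot]))\le\int_I(w^{(k)})^2$ for $w\in H^k(I)$.*

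(ii) *For $v\in H$ and $j<k$, $\|D^jv\|_\infty\le CJ(v)^{1/2}$. For smooth $\xi$, $J(\xi([\cdot])v)\le C\|\xi\|_{C^k}^2J(v)$.*

PROOF. Part (i) is trivial for $h=0$. Otherwise let $t_0,\dots,t_{m-1}$ be the left ends of the bins of $I$. For $i\le m-k$ let $q_i$ be the polynomial of degree less than $k$ interpolating $v$ at $t_i,\dots,t_{i+k-1}$. For larger $i$ let $q_i=q_{m-k}$. On the $i$th bin put

$$\tilde v=q_i+\chi\big((y-t_i)/h\big)(q_{i+1}-q_i).$$

For $i<m-k$, the polynomial $q_{i+1}-q_i$ vanishes at $t_{i+1},\dots,t_{i+k-1}$ and equals $h^kD^kv(t_i)$ at $t_{i+k}$. Hence $|\tilde v^{(k)}|\le C|D^kv(t_i)|$ on these bins, and $\tilde v^{(k)}=0$ on the others. The converse follows from Jensen's inequality, because a $k$th difference quotient is a B-spline average of the $k$th derivative.

For (ii), use $\|D^jv\|_\infty\le\int|D^{j+1}v|$ repeatedly, noting that all supports lie in $[-k,1]$. Then apply Leibniz's rule. ∎

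**3. The likelihood region near a finite set.** Two functions *agree near* $S$ if they are equal on a neighborhood of $S$.

**THEOREM 3.1.** *There is a constant $C_0\ge1$ depending only on $k$, and for each $R>0$ and $n\ge1$ a number $\varepsilon=\varepsilon(k,R,n)>0$, with the following property. Suppose that*

$$R^{-2}\le\alpha\le\varepsilon N,\qquad 0\le h\le\varepsilon. \tag{3.1}$$

*Let $f\in\mathcal F(R)$, let $S\subset(0,1)$ have at most $n$ points, and let $s\ge\max(n,\alpha R^2)$. Then with probability at least $1-e^{-s}$ both of the following hold.*

(a) *Some member of $\mathcal L(C_0s)$ agrees with $f$ near $S$.*

(b) *For every $t\ge0$, each member of $\mathcal L(t)$ agrees near $S$ with a member of $\mathcal N(C_0(s+t))$.*

PROOF. We divide $[0,1)$ into cells carrying about one degree of freedom each, and prove three lemmas about them. We then splice $f$ into a near-maximizer, making the cuts in cells where the two are close. Constants $C'$ may depend on $k$, $R$ and $n$. We take $\varepsilon\le R^{-2}$.

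For a mesh interval $I$ of length $\ell$, put

$$\Lambda(I)=\min_{y_1,\dots,y_{k-1}\in\bar I}A_I(\pi),\qquad \pi(y)=(\ell/\alpha)^{1/2}\prod_{j=1}^{k-1}([y]-y_j). \tag{3.2}$$

The free roots allow $\pi$ to discount places where $f$ is very small. Note that $|\pi|\le\tau$ on $I$, where $\tau=\ell^{k-1/2}\alpha^{-1/2}$.

Call $I$ *full* if $\ell\ge3kh$ and $\Lambda(I)\ge1$. Starting at $0$, remove successively the shortest full initial interval of what remains. These intervals, with any final remainder, are the *cells*. Their number is $M$.

For $h=0$, $\Lambda([a,a'))$ is continuous in $a'$ and tends to zero as $a'\downarrow a$. Thus, for every $h$, minimality gives the following alternative for a cell $I=[a,a')$:

$$|I|\le3kh,\qquad\text{or}\qquad I'=[a,a'-h)\ \text{ has }\ |I'|\ge3kh\ \text{ and }\ \Lambda(I')\le1. \tag{3.3}$$

**LEMMA 3.1.** *A full cell has length at least $\ell_0=(\alpha/N^2)^{1/(2k+1)}$. Every cell has length and probability at most $p=C'\{(\alpha/N)^{1/(2k)}+h\}$. If $M\ge2$, then*

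$$M/N+M^2p/N\le C'N^{-1/6}.$$

PROOF. A full cell satisfies $1\le N\ell\tau$, which is the first assertion.

Let $I'$ be as in (3.3), with length $\ell$. On at least a third of $I'$, the point $[y]$ is at distance at least $\ell/(6k)$ from every $y_j$. Since $f\le CR$, it follows that $1\ge cN\ell\tau^2/(R+\tau)$. Therefore $\ell\le C\ell_0$ or $\ell^{2k}\le CR\alpha/N$. Also $\ell_0\le C'(\alpha/N)^{1/(2k)}$, because $\alpha\ge R^{-2}$. This proves the second assertion.

If $M\ge2$, then $M\le2/\ell_0\le C'N^{2/3}$ and $Mh\le1$. Finally,

$$\ell_0^{-2}(\alpha/N)^{1/(2k)}=N^{4/(2k+1)-1/(2k)}\,\alpha^{1/(2k)-2/(2k+1)}\le C'N^{5/6}.\qquad∎$$

The second lemma bounds the cost of a cut. For $I=[a,a+\ell)$ write $\chi_I(y)=\chi(([y]-a)/\ell)$.

**LEMMA 3.2.** *If $I$ is full, $v\in H$, $\beta\ge1$ and $Q_I(v)\le\beta$, then*

$$\alpha J_I(\chi_Iv)+\alpha J_I((1-\chi_I)v)\le C\beta^2.$$

PROOF. We first show that if $w\in C^j(\bar I)$ and $|w^{(j)}|\ge\mu$ on $\bar I$, there are $y_1,\dots,y_j\in\bar I$ such that

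$$(j+1)!\,|w(y)|\ge\mu\prod_{i\le j}|y-y_i|,\qquad y\in\bar I. \tag{3.4}$$

This is trivial for $j=0$. Otherwise take $\delta>0$ and choose weighted Fekete points, that is, points maximizing

$$\prod_{i<l}|y_i-y_l|\Big/\prod_i(|w(y_i)|+\delta).$$

Replacing $y_i$ by $y$ shows that the $i$th Lagrange basis polynomial is at most $(|w(y)|+\delta)/(|w(y_i)|+\delta)$ in absolute value. The interpolant of $w$ is therefore at most $j(|w(y)|+\delta)$ in absolute value. It differs from $w(y)$ by at least $\mu\prod|y-y_i|/j!$. Letting $\delta\to0$ along a subsequence on which the points converge gives (3.4).

Dividing $v$ by $\beta$, we may suppose that $\beta=1$. Take $\tilde v$ from Lemma 2.1. Suppose that $|\tilde v^{(j)}|\ge2\,k!\,\tau\ell^{-j}$ throughout $\bar I$ for some $j<k$. Then (3.4), with the remaining roots chosen arbitrarily in $\bar I$, gives $|v|\ge2|\pi|$ for one of the functions $\pi$ in (3.2). This implies $A_I(v)\ge2$, a contradiction.

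So each $|\tilde v^{(j)}|$, $j<k$, is at most $C\tau\ell^{-j}$ somewhere in $\bar I$. Since $\int_I(\tilde v^{(k)})^2\le C/\alpha$, successive integration gives $\sup_I|\tilde v^{(j)}|\le C\tau\ell^{-j}$ for all $j<k$. By Leibniz's rule and Lemma 2.1(i), each of the two terms is at most $C(1+\alpha\tau^2\ell^{1-2k})=2C$. ∎

The third lemma bounds what the likelihood can gain by chance in a cell. Define

$$\Psi_I(v)=\sum_{X_i\in I}\log\{1+v(X_i)/f(X_i)\}-N\int_Iv,$$

$$W_I=\sup\big\{\Psi_I(v)+\tfrac18A_I(v)-\tfrac18\alpha J_I(v):\ v\in H,\ f+v\ge0\big\}\ge0.$$

The supremum may be taken over a countable dense set, so it is measurable.

**LEMMA 3.3.** *If $p\le1/4$, then for any $r\ge1$ distinct cells, $E\exp(c\sum W_I)\le C^r$.*

PROOF. *Step 1. A representation.* Fix a cell $I$ with left end $a$, and suppose that the second alternative in (3.3) holds. Let $\pi$ attain $\Lambda(I')$, and set $\pi=0$ on $I\setminus I'$.

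Given $v$, take $\tilde v$ on $I'$ from Lemma 2.1, and let $d(y)$ be its divided difference at $y_1,\dots,y_{k-1},y$. By Newton's formula, $\tilde v-\{d-d(a)\}\prod(y-y_j)$ is a polynomial of degree less than $k$. The Hermite–Genocchi formula expresses $d(y)$ as the integral of $\tilde v^{(k-1)}(z_0y+\sum z_jy_j)$ over a simplex of mass $1/(k-1)!$. Differentiating and using Minkowski's inequality gives $\|d'\|_{L^2(I')}\le\|\tilde v^{(k)}\|_{L^2(I')}$. Hence on $I$

$$v=w+\pi\,\rho([\cdot]),\qquad \rho(a)=0,\qquad |I'|\int_{I'}\rho'^2\le C\alpha J_I(v).$$

Here $w$ belongs to the space $V$ spanned by the polynomials in $[y]$ of degree less than $k$ and the indicator of $I\setminus I'$. Under the first alternative in (3.3), take $\pi=\rho=0$ and let $V$ consist of all simple functions on $I$. In both cases $\dim V\le3k$ and $A_I(\pi)\le1$.

For $q\ge1$ let $\mathcal V_q=\{v\in H:f+v\ge0,\ Q_I(v)\le q\}$. On this class $|\rho|\le Cq^{1/2}$, and therefore $A_I(w)\le Cq$. Choose a basis $w_1,w_2,\dots$ of $V$ with largest absolute determinant in the compact set $\{w\in V:A_I(w)\le Cq\}$. Put $w_0=Cq^{1/2}\pi$. By Cramer's rule, each $v\in\mathcal V_q$ has the form

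$$v=\sum_{j\ge1}\theta_jw_j+\sigma([\cdot])w_0,\qquad |\theta_j|\le1,\quad\sigma(a)=0,\quad|I'|\int\sigma'^2\le1. \tag{3.5}$$

The function $e=\sum_{j\ge0}|w_j|$ satisfies $|v|\le e$ and $A_I(e)\le Cq$. With $G=\{y\in I:f>e\}$, this gives

$$N\int_Ge^2/f+N\int_{I\setminus G}e\le Cq. \tag{3.6}$$

After rescaling to the unit interval, the functions $\sigma$ lie in a fixed compact subset of $C[0,1]$. So for $0<\delta<1$ there is a finite net in $\mathcal V_q$, of size bounded in terms of $k$ and $\delta$, such that each $v\in\mathcal V_q$ has a net point $v_1$ with $|v-v_1|\le\delta e$ on $I$.

*Step 2. Poisson sampling.* Replace the sample by a Poisson process $\Pi$ of intensity $Nf$, and put $d\nu=d\Pi-Nf\,dy$. If $|\psi|\le2$ and $N\int\psi^2f\le Cq$, the maximal form of Bernstein's inequality gives

$$\Pr\Big\{\sup_z\Big|\int_{[y]>z}\psi\,d\nu\Big|>\delta q\Big\}\le2\exp(-c\delta^2q).$$

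By (3.6) this applies to each $1_Gw_j/f$, and to $1_G(v_1^2-2\delta e^2)/f^2$ for each net point. Write $\sigma([y])=\int_a^{[y]}\sigma'$ in (3.5), and note that $\int|\sigma'|\le1$ and $|v^2-v_1^2|\le2\delta e^2$. Outside the exceptional events, every $v\in\mathcal V_q$ then satisfies

$$\Big|\int_G(v/f)\,d\nu\Big|\le C\delta q,\qquad \int_G(v/f)^2\,d\Pi\ge A_G(v)-C\delta q.$$

Since $\log(1+z)\le z-z^2/4$ for $|z|<1$, we obtain $\Psi_G(v)\le-\frac14A_G(v)+C\delta q$.

On $I\setminus G$ we use the square-root likelihood bound for an upper bracket, as in [17]. Put $u=f+v_1+\delta e$, so that $f+v\le u\le f+v+2\delta e$. With all integrals taken over $I\setminus G$,

$$E\exp\Big\{\tfrac12\int\log(u/f)\,d\Pi\Big\}=\exp\Big\{N\int(\sqrt{uf}-f)\Big\}.$$

Thus $\int\log(u/f)\,d\Pi\le2N\int(\sqrt{uf}-f)+\delta q$, except with probability $\exp(-\delta q/2)$ for each net point. On $I\setminus G$ we have $\sqrt{uf}\le\sqrt{(f+v)f}+(2\delta)^{1/2}e$. Hence (3.6) gives

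$$\Psi_{I\setminus G}(v)\le-N\int_{I\setminus G}\big(\sqrt{f+v}-\sqrt f\big)^2+C\delta^{1/2}q.$$

Now fix $\delta$ small, depending only on $k$, and use (2.2). Except with probability $C\exp(-cq)$,

$$\Psi_I(v)\le-\tfrac14A_I(v)+q/16\qquad\text{for all }v\in\mathcal V_q.$$

Apply this with $q,2q,4q,\dots$. The first of these numbers that is at least $Q_I(v)$ is at most $q+2Q_I(v)$. Therefore $\Pr\{W_I>q/16\}\le C\exp(-cq)$, and $E\exp(cW_I)\le C$ after decreasing $c$. Under Poisson sampling the $W_I$ are independent.

*Step 3. Fixed sample size.* Let $P(B)\le1/2$. The law of the sample points in $B$ has a density with respect to the Poisson law that is at most

$$\max_j\Pr\{\mathrm{Poisson}(N-NP(B))=j\}\big/\Pr\{\mathrm{Poisson}(N)=N\}.$$

By Stirling's formula this is bounded by an absolute constant. Since $p\le1/4$, the given cells can be divided into at most four groups, each of probability at most $1/2$. Hölder's inequality completes the proof. ∎

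PROOF OF THEOREM 3.1. Here $o(1)$ denotes a quantity tending to zero with $\varepsilon$, for fixed $k$, $R$ and $n$. By (3.1), $p=o(1)$ and $1/N=o(1)$.

*The event.* Let $U$ consist of the cells meeting $S$ and their neighbors. Let $K_0$ be $U$ together with the last cell, so that $K_0$ has at most $4n$ cells. Call a union of cells *admissible* if each of its connected components contains a cell of $K_0$.

We count such sets as in a Peierls argument. An admissible set is determined by how far each component extends to the left and right of its first cell of $K_0$. Hence at most $\binom{r+8n}{8n}\le2^{r+8n}$ admissible sets have $r$ cells. By Lemma 3.3, Markov's inequality and $n\le s$, there is $C_1=C_1(k)\ge1$ such that, with probability at least $1-e^{-s}$, every admissible $B$ satisfies $\sum_{I\subset B}W_I\le C_1(r+s)$, where $r$ is its number of cells.

We work on this event. Since $\sum J_I\le J$, every $v\in H$ which vanishes off such a $B$ and has $f+v\ge0$ satisfies

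$$\Psi(v)\le-\tfrac18A(v)+\tfrac18\alpha J(v)+C_1(r+s). \tag{3.7}$$

*A global bound.* Let $g=f+v\in\mathcal L(t)$. Apply (3.7) with $B=[0,1)$. As $J(g)\ge\frac12J(v)-J(f)$ and $\alpha J(f)\le s$,

$$-t\le L(g)-L(f)\le-\tfrac18Q(v)+C(M+s). \tag{3.8}$$

If $s+t\ge M$, this proves (b), using $g$ itself. If $s\ge M$, the case $g=\hat f$ proves (a), using $f$ itself. We may therefore suppose that $s+t<M$, with $t=0$ in part (a). Then

$$Q(v)\le CM,\qquad M/N=o(1),\qquad M^2p/N=o(1).$$

*The splice.* Put $\beta=16C_1$, and call a cell *bad* if $Q_I(v)>\beta$. Form the union of $K_0$ with all bad cells, and let $K$ consist of its components that meet $K_0$. Call the cells outside $K$ and adjacent to it the *fringe*. There are at most $8n$ fringe cells. All are full and none is bad.

The union $B$ of $K$ and its fringe is admissible. Let it have $r$ cells. At most $12n$ of these are not bad.

Define $\eta=1$ on $K$ and $\eta=0$ on $[0,1)\setminus B$. On a fringe cell $I$, let $\eta$ equal $\chi_I$, $1-\chi_I$ or $1$, according as $K$ adjoins $I$ on the right only, on the left only, or on both sides. Extend $\eta$ by its boundary values outside $[0,1)$. Put

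$$g_0=f+(1-\eta)v,\qquad g_1=f+\eta v,\qquad q=Q(\eta v).$$

Both $g_0$ and $g_1$ are nonnegative members of $H$, and on $U$ we have $g_0=f$ and $g_1=g$. Counting the bad cells of $B$ gives

$$r\le12n+q/\beta. \tag{3.9}$$

When $h>0$, $\eta$ is constant on the first $k$ bins and on the last $k$ bins of each fringe cell, and it does not jump between cells. So for every $h$, at almost every point outside the sets $I^\circ$ of the fringe, $D^k(\eta v)$ equals either $D^kv$ or $0$. In both cases

$$(D^kg)^2-(D^kg_0)^2\ge\tfrac12\{D^k(\eta v)\}^2-2(D^kf)^2.$$

On the sets $I^\circ$ of the fringe, use Lemma 3.2 and $(D^kg_0)^2\le2(D^kf)^2+2\{D^k((1-\eta)v)\}^2$. We obtain

$$\alpha J(g)-\alpha J(g_0)\ge\tfrac12\alpha J(\eta v)-Cs.$$

The same decomposition shows that $q\le CM$ and $\alpha J(g_0)\le CM$.

Next, $g_0g_1=fg+\eta(1-\eta)v^2\ge fg$. Hence $g/g_0\le g_1/f$ at the sample points. By (3.7) and (3.9),

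$$L(g)-L(g_0)\le\Psi(\eta v)-\tfrac12\alpha J(\eta v)+Cs\le-\frac q8+C_1r+Cs\le-\frac q{16}+Cs. \tag{3.10}$$

*The integral constraint.* Put $\delta=\int\eta v$ and $\mu=\int|\eta v|$. Apply (2.3), first with $P(B)\le1$ and then with $P(B)\le rp$. This gives

$$N\mu^2\le4q,\qquad \mu M\le(qr)^{1/2}(M^2p/N)^{1/2}+qM/N=o(1)(q+s). \tag{3.11}$$

In particular $\mu=o(1)$. Since $g_0/(1-\delta)$ is a density, (2.1) and (3.10) show that $-t\le-q/16+Cs+o(1)(q+s)$. Therefore

$$q\le C(s+t). \tag{3.12}$$

It remains to give $g_0$ and $g_1$ unit mass without changing them on $U$. The density $f$ is at most $CR$, and the cells have length $o(1)$. We can therefore choose a smooth function of $[y]$, denoted by $\xi$, with $C^k$ norm at most $C'$, such that

$$0\le\xi\le1,\qquad \xi=0\text{ on }U,\qquad \int\xi f\ge3/4.$$

By (2.3), $\int|v|=o(1)$. So $\int\xi g_0$ and $\int\xi g_1$ are at least $1/2$.

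For (b), let $g^*=(1+\theta\xi)g_1$ with $\theta=-\delta/\int\xi g_1$. This density equals $g$ on $U$, and $|\theta|\le2\mu$. Since $g^*-f=(1+\theta\xi)\eta v+\theta\xi f$, Lemma 2.1(ii), (3.11) and (3.12) give

$$Q(g^*-f)\le C(q+N\theta^2)+C'\theta^2(q+s)\le C(s+t).$$

For (a), take $g=\hat f$ and $t=0$, so that $q\le Cs$. Let $g^*=(1+\theta\xi)g_0$ with $\theta=\delta/\int\xi g_0$. This density equals $f$ on $U$. Put $\bar\xi=\int\xi\hat f$. The derivative of $L(\{1+z(\xi-\bar\xi)\}\hat f)$ vanishes at $z=0$, so

$$\Big|\sum\xi(X_i)-N\bar\xi\Big|\le C'\alpha J(\hat f)\le C'M.$$

Also $\theta\bar\xi=\delta+\theta\int\xi\eta v\ge\delta-2\mu^2$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we find

$$\begin{aligned}L(g^*)-L(g_0)&=\sum\log\{1+\theta\xi(X_i)\}-N\delta-\alpha\{J(g^*)-J(g_0)\}\\&\ge-6N\mu^2-C'\mu M\ \ge\ -Cs.\end{aligned}$$

With (3.10), this gives $L(g^*)\ge L(\hat f)-Cs$. ∎

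REMARK. The agreement in (a) and (b) holds on every cell meeting $S$, and (3.8) holds on the same event. That event depends on $S$ only through the cells it meets, and $M\le N$. Hence (a) and (b) hold simultaneously for all $S$ with at most $n$ points, with probability at least $1-N^ne^{-s}$. The locations may thus be chosen after seeing the data, at the cost of adding $n\log N$ to $s$.

**4. Optimality of the tests and estimates.** In this section we fix $R$, a set $S\subset(0,1)$ of at most $n$ points, and a level $0<\gamma\le1/4$. We take

$$s=\log(1/\gamma),\qquad\alpha=s/R^2,$$

and assume (3.1). As in [13], the weight $\alpha$ does not depend on $N$. The constants $C_2=nC_0$, $C_3$ and $C_4$ depend only on $k$ and $n$.

A functional is *local* if it takes the same value at any two functions agreeing near $S$. A hypothesis $\Theta\subset\mathcal D$ is local if its indicator is. Examples are $g(x)=a$, $g(x)\le2g(y)$, and the hypothesis $g(y)\le\max\{g(x),g(z)\}$, whose rejection for $x<y<z$ establishes a bump. No convexity or regularity of $\Theta$ is required. Put

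$$\lambda(\Theta)=L(\hat f)-\sup_\Theta L,\qquad \Delta(f,\Theta)=\inf_{g\in\Theta}Q(g-f).$$

**THEOREM 4.1.** *Let $\Theta$ be local, and reject it when $\lambda(\Theta)>C_2s$.*

(i) *The test has level at most $\gamma$ on $\Theta\cap\mathcal F(R)$.*

(ii) *Its power is at least $1-\gamma$ at every $f\in\mathcal F(R)$ with $\Delta(f,\Theta)>C_3s$.*

(iii) *If $f\in\mathcal F(R/2)$ and $\Delta(f,\Theta)<s/20$, then no test of level $\gamma$ on $\Theta\cap\mathcal F(R)$ has power at least $1-\gamma$ at $f$, even if it is designed for that alternative.*

PROOF. Apply Theorem 3.1 with $ns$ in place of $s$. Part (a) gives (i). If the test accepts, then $\Theta$ meets $\mathcal L(C_2s+1)$. By part (b) and locality it then meets $\mathcal N(C_3s)$, except on an event of probability at most $\gamma$. This gives (ii).

For (iii), choose $g\in\Theta$ with $Q(g-f)<s/20$. Then $J(g-f)<R^2/20$, so $g\in\mathcal F(R)$. By (2.2), the Hellinger affinity of the two sample distributions is at least $\{1-s/(20N)\}^N>\gamma^{1/10}$. A test with both errors at most $\gamma$ would make that affinity at most $2\{\gamma(1-\gamma)\}^{1/2}$. For $\gamma\le1/4$ this does not exceed $\gamma^{1/10}$. ∎

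For a continuous local linear functional $T$ on $H$, define the modulus at $f$ by

$$\omega=\sup\{|Tg-Tf|:g\in\mathcal N(s)\}.$$

**COROLLARY 4.1.** *Let $f\in\mathcal F(R)$. For $a\ge1$,*

$$\Pr\Big\{\sup_{g\in\mathcal L(C_2s)}|Tg-Tf|>C_4a\omega\Big\}\le\gamma^a. \tag{4.1}$$

*In particular this bounds the error of $T\hat f$. The interval $T(\mathcal L(C_2s))$ covers $Tf$ with probability at least $1-\gamma$ and has expected length at most $4C_4\omega$.*

*If $f\in\mathcal F(R/2)$ and $\omega>0$, every interval with coverage $1-\gamma$ on $\mathcal F(R)$ has expected length at least $\omega/60$ at $f$. Moreover, there is $f_1\in\mathcal F(R)$ such that no estimator of $T$ has error at most $\omega/13$ with probability $1-\gamma$ under both $f$ and $f_1$.*

PROOF. If $g\in\mathcal N(zs)$ with $z\ge1$, then $f+(g-f)/z\in\mathcal N(s)$. Thus Theorem 3.1(b), with $ans$ in place of $s$, gives (4.1). Integration gives the expected length, and Theorem 3.1(a) gives the coverage.

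For the lower bounds, take $g\in\mathcal N(s)$ and put $w=(g-f)/6$ and $f_1=f+w$. Then $f_1\in\mathcal F(R)$ and $f_1\ge(f+|w|)/2$, so $N\int w^2/f_1\le s/3$. By Cauchy–Schwarz, an event of probability at most $\gamma$ under $f_1$ has probability at most $\gamma^{1/3}$ under $f$.

Under $f$, a valid interval therefore contains both $Tf$ and $Tf_1$ with probability at least $1-\gamma-\gamma^{1/3}>1/10$. Taking the supremum over $g$ gives the bound on length. The same comparison excludes a test between $f$ and $f_1$ with both errors at most $\gamma$. Choosing $|Tg-Tf|>12\omega/13$ gives the last assertion. ∎

We record two bounds for $Tg=g(x)$. If $Q(v)\le s$, then $J(v)\le R^2$ and $\int v^2\le CRs/N$. By Plancherel's theorem and Hölder's inequality,

$$\|v\|_\infty^2\le2\|v\|_2\|Dv\|_2\le2\|v\|_2^{2-1/k}J(v)^{1/(2k)}.$$

Hence, uniformly in $x$ and $h$,

$$\omega^2\le C'(s/N)^{1-1/(2k)}. \tag{4.2}$$

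For $h=0$ we also have the Sobolev inequality on an interval $I$ of length $\ell$,

$$\ell^j\sup_I|v^{(j)}|\le C\Big\{\ell^{-1}\int_I|v|+\ell^{k-1/2}J_I(v)^{1/2}\Big\},\qquad j<k. \tag{4.3}$$

Together with (2.3), it shows that for every interval $I$ containing $x$,

$$\omega\le C\big\{\ell^{-1}(sP(I)/N)^{1/2}+s/(N\ell)+R\ell^{k-1/2}\big\}. \tag{4.4}$$

So a single fixed $\alpha$ achieves, at each point, the usual kernel error bound with the best local window width.

REMARK. Let the sampling density belong to $H_0^k(0,1)$ and keep $\alpha$ fixed. By Jensen's inequality its bin averages lie in a fixed ball, and they converge to it uniformly as $h\to0$. Apply the simultaneous form of Theorem 3.1 with $n=1$ and $3\log N$ in place of $s$. Then (4.2) and the Borel–Cantelli lemma show that the discrete estimator is almost surely uniformly consistent along *every* sequence $h_N\to0$. For these densities the mesh restriction in [13] is indeed unnecessary.

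**5. Asymptotic results for a fixed penalty weight.** In this section $h=0$, while $\alpha>0$ and $f\in\mathcal D$ are fixed. Choose $R$ with $J(f)\le R^2$ and $\alpha R^2\ge2$. The preceding results then apply for large $N$. Put

$$\kappa=\frac1{2\pi}\int_{-\infty}^\infty(1+z^{2k})^{-2}\,dz.$$

**THEOREM 5.1.** *If $f(x)>0$ and $\Theta=\{g\in\mathcal D:g(x)=f(x)\}$, then $2\lambda(\Theta)$ converges in distribution to $\{1-1/(2k)\}\chi_1^2$. For every $f\in\mathcal D$,*

$$N^{1-1/(2k)}\,E\int(\hat f-f)^2\ \longrightarrow\ \kappa\,(2\alpha)^{-1/(2k)}\int f^{1-1/(2k)}. \tag{5.1}$$

PROOF. We bound the profile criterion from both sides along one direction, in the manner of Murphy and van der Vaart [10]. Suppose that $f(x)>0$, and put

$$b=(2\alpha f(x)/N)^{1/(2k)},\qquad\sigma^2=f(x)/(Nb).$$

Give $H^k(\mathbb R)$ the norm $\|V\|^2=\int V^2+\int(V^{(k)})^2$. Evaluation at zero is represented by the function $\phi$ with Fourier transform $(1+z^{2k})^{-1}$. This function and its first $k$ derivatives decay exponentially. We have $\|\phi\|^2=\phi(0)$ and $\int\phi^2=\kappa$, and an integration by parts gives $\kappa/\phi(0)=1-1/(2k)$.

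For a large integer $\rho$, truncate $\phi$ smoothly to a function $\phi_\rho$ supported in $[-\rho,\rho]$, with $\phi_\rho(0)=\phi(0)$ and $\|\phi_\rho-\phi\|\le Ce^{-c\rho}$. Put $\psi(y)=\sigma\phi_\rho((y-x)/b)$.

For large $N$, $f\ge f(x)/2$ on the window $|y-x|\le\rho b$. A full cell inside the window satisfies $1\le2N\ell\tau^2/f(x)$, so its length is at least $b/2$. The window thus meets at most $4\rho+2$ cells. Apply Theorem 3.1 with one point in each of them and $s=n=4\rho+2$. With probability at least $1-e^{-\rho}$, every $g\in\mathcal L(t)$ equals $f+w$ on the window, for some $w$ with $Q(w)\le C(\rho+t)$.

By Lemma 2.1(ii), the function $V(z)=w(x+bz)/\sigma$ has $\|V\|\le C''(\rho+t)$, where $C''$ does not depend on $N$, $\rho$ or $t$. Consequently

$$|\langle V,\phi_\rho\rangle-V(0)|\le CC''(\rho+t)e^{-c\rho}. \tag{5.2}$$

Fix $\rho$ and $t$, and let $|\theta|\le t$. On the window,

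$$\log(1+\theta\psi/g)=\theta\psi/f-\theta\psi w/f^2-\theta^2\psi^2/(2f^2)+O(\sigma^3).$$

The measure with masses $\sigma^2/f(X_i)^2$ at the points $(X_i-x)/b$ converges weakly, in probability, to Lebesgue measure on $[-\rho,\rho]$. The functions $V$ lie in a compact subset of $C[-\rho,\rho]$. Also $\int f^{(k)}\psi^{(k)}\to0$, since $J(\psi)$ is bounded and the window shrinks. Therefore, uniformly in $g$ and $\theta$,

$$L(g+\theta\psi)-L(g)=\theta\{Z_N-\langle V,\phi_\rho\rangle\}-\tfrac12\theta^2\|\phi_\rho\|^2+o_P(1).$$

Here $Z_N=\sum\psi(X_i)/f(X_i)-N\int\psi$ is asymptotically normal with mean zero and variance $\int\phi_\rho^2$.

Let $g_\theta$ be $g+\theta\psi$ divided by its integral. By (2.1), (3.8) and Lemma 3.1, this normalization lowers $L$ by at most $O(M\sigma b)=O\{(M^2b/N)^{1/2}\}=o(1)$. Now let $\rho\to\infty$ sufficiently slowly with $N$, and use (5.2). Then $Z_N$ is asymptotically normal with variance $\kappa$. For each fixed $t$, uniformly over $g\in\mathcal L(t)$ and $|\theta|\le t$,

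$$L(g_\theta)\ge L(g)+\theta\Big\{Z_N-\frac{g(x)-f(x)}\sigma\Big\}-\tfrac12\theta^2\phi(0)-o_P(1). \tag{5.3}$$

First take $g=\hat f$ and small $\theta$ of either sign. By maximality,

$$\{\hat f(x)-f(x)\}/\sigma=Z_N+o_P(1). \tag{5.4}$$

Next take $g=\hat f$ and choose $\theta=-Z_N/\phi(0)+o_P(1)$ so that $g_\theta(x)=f(x)$. Then (5.3) gives $2\lambda(\Theta)\le Z_N^2/\phi(0)+o_P(1)$. In particular $\lambda(\Theta)$ is bounded in probability. We may therefore apply (5.3) to a member of $\Theta$ within $1/N$ of $\sup_\Theta L$, with $\theta=Z_N/\phi(0)$. This gives the reverse inequality and proves the limit law.

By (4.1) and (4.2), the variables $N^{1-1/(2k)}\{\hat f(x)-f(x)\}^2$ are uniformly integrable, uniformly in $x$. Where $f(x)>0$, (5.4) shows that their means tend to $\kappa(2\alpha)^{-1/(2k)}f(x)^{1-1/(2k)}$. Where $f(x)=0$, their means tend to zero, by (4.4) with $\ell$ an arbitrarily small multiple of $N^{-1/(2k)}$. Dominated convergence gives (5.1). ∎

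For $k=2$ the exponent in (5.1) is $-3/4$. This suggests that the slope $-.773$ fitted in [13] reflects $-3/4$ rather than the kernel exponent $-4/5$. That experiment used normal samples and piecewise linear functions, so it is not literally covered by the theorem.

Finally we show that Theorem 3.1 does not extend from local hypotheses to general linear ones.

**THEOREM 5.2.** *For every $f\in\mathcal D$ there are nonrandom smooth functions $\xi_N$, with $0\le\xi_N\le1$, such that the true hypotheses*

$$\Theta_N=\Big\{g\in\mathcal D:\int\xi_Ng=\int\xi_Nf\Big\}$$

*satisfy $\lambda(\Theta_N)\to\infty$ in probability.*

PROOF. Let $y_N$ be the first point at which $f=1/(N\ell_0)$, and put $F_N(z)=N\ell_0f(y_N+\ell_0z)$. This change of scale carries $N\int f$ to $\int F_N$ and $\alpha J(f)$ to $\int(F_N^{(k)})^2$.

We have $F_N(0)=1$ and $0\le F_N\le1$ on the negative half-line. Also $F_N^{(k)}\to0$ in $L^2$ on bounded intervals. So the $F_N$ are precompact for locally uniform convergence, and every limit is a polynomial bounded on a half-line. Hence $F_N\to1$ locally uniformly, and the rescaled sample points $z_i$ converge to a Poisson process of rate one.

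Fix a large multiple $m$ of $3$. Let $\xi(z)=\chi(3z/m)\chi(3-3z/m)$, and let $\xi_N$ be this function in the original scale. Then $\xi$ is supported in $(0,m)$ and equals $1$ on $[m/3,2m/3]$.

The interval corresponding to $[0,m]$ meets at most $m+2$ cells. Apply Theorem 3.1 with one point in each and $s=n=m+2$, together with (2.3) and (3.8). With probability tending to one as first $N$ and then $m$ tend to infinity, every $g\in\mathcal L(m)$ has $\alpha J(g)\le C(M+m)$, and its rescaled version $G$ satisfies

$$\int_0^mG+\int_0^m(G^{(k)})^2\le Cm. \tag{5.5}$$

With probability tending to one in the same sense, $|\sum\xi(z_i)-\int\xi F_N|\le m^{3/4}$, and at least $m/10$ of the unit intervals $[j-1,j]\subset[m/3,2m/3]$ have a sample point in their middle half. We work on these events.

Let $g\in\Theta_N\cap\mathcal L(t)$ with $t\le m$. Consider $Y\in H_0^k(0,m)$ with $G+Y\ge0$ and $\int|Y|+\int(Y^{(k)})^2\le Cm$. Since $M/N\to0$, (2.1) shows that for large $N$

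$$t+1\ge\sum\log\{1+Y(z_i)/G(z_i)\}-\int Y-2\int G^{(k)}Y^{(k)}-\int(Y^{(k)})^2. \tag{5.6}$$

Put $G_j=\max_{i<k}\sup_{[j-1,j]}|G^{(i)}|$ and $\Gamma=\int_{m/3}^{2m/3}(G^{(k)})^2$. By (4.3) and (5.5), $\sum_{j=1}^mG_j\le Cm$. We use two perturbations, each with $0<\theta\le1/2$.

First, at least $m/20$ of the occupied intervals above have $G_j\le C_5$, for some $C_5=C_5(k)\ge1$. In each of them, center at a sample point a smooth bump of fixed shape, with height $\theta$ and width $1/(4C_5)$. Let $Y$ be the sum of these bumps. Each adds at least $\theta/(2C_5)$ to the logarithmic term and at most $\theta/(4C_5)$ to $\int Y$. Thus

$$t+1\ge c\theta m-C\theta(m\Gamma)^{1/2}-C\theta^2m. \tag{5.7}$$

Second, let $Y=-\theta\xi G$. On $[j-1,j]$ we have $|(\xi G)^{(k)}-\xi G^{(k)}|\le CG_j/m$, so this difference has $L^2$ norm at most $C$. Since $g\in\Theta_N$, we have $\int\xi G=\int\xi F_N$. Hence (5.6) gives

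$$t+1\ge2\theta\Gamma-C\theta m^{3/4}-C\theta^2m. \tag{5.8}$$

If $\Gamma/m$ is below a suitable constant, use (5.7), and otherwise use (5.8). In either case a small constant $\theta$ gives $t+1\ge cm$ for large $m$. Therefore $\lambda(\Theta_N)\ge cm-1$ on the events considered. Letting $m$ tend to infinity sufficiently slowly with $N$ completes the proof. ∎

REMARK. We have not found a practical numerical value for $C_0$. Theorem 5.1 supplies an asymptotic critical value only at points where $f$ is positive. The piecewise linear discretization of [13] and the multivariate problem are not treated here.
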